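\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Sch}{\mathcal{S}ch}

\title{Isotropic Covariance Functions on Metric Graphs with Kirchhoff Conditions of Any Order via Conditioned Polyharmonic Distances}
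\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composing a completely monotonic profile with a squared polyharmonic distance gives isotropic Gaussian processes on a metric graph. These can be differentiable along the edges, but their Kirchhoff conditions are guaranteed only up to order one. For a general auxiliary process, with process and profile sufficiently differentiable, we give a necessary and sufficient condition for the Kirchhoff conditions to hold up to any given order. We then define finite-rank modifications of the polyharmonic distance of any real order $p>1/2$. If $m$ is the largest integer below $p-1/2$ and the profile has $m$ finite derivatives at the origin, a suitable modification yields a process that is $m$ times mean-square differentiable and satisfies all the Kirchhoff conditions up to order $m$. For $p>3/2$ we find the exact mean-square H\"older exponent for every profile. If moreover $p$ is not a half-integer, we show that the reproducing kernel Hilbert space is an explicit Sobolev space with vertex conditions, under a tail condition on the profile that is necessary and sufficient.
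\end{abstract}

\section{Introduction}

Measurements taken along roads and rivers are naturally indexed by a metric graph, that is, by finitely many real segments glued at their endpoints. On such a domain a process can be smooth in two senses: along each edge, and across each vertex. The second is expressed by the Kirchhoff conditions, one for each order of derivative.

The Gaussian models closest to this work fall into two groups. The first consists of solutions of stochastic differential equations: the Whittle--Mat\'ern fields of \citet{BSW24}, their non-stationary versions \citep{BRS25} and the intrinsic fields of any real order greater than $1/2$ of \citet{BCSW26}. They can be as smooth as desired, but in general their variance is not constant and they are not isotropic. The second group composes a completely monotonic function with the variogram of an auxiliary process. \citet{AMR20} did so with the resistance metric, and \citet{BS26} with the variograms of first-order Whittle--Mat\'ern fields. Both choices lead to non-differentiable processes. Differentiability was reached by \citet{FPA26} through the polyharmonic distances
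\begin{equation}\label{eq:dp}
d_p^2(x,y)=\sum_{i\ge1}\frac{(\phi_i(x)-\phi_i(y))^2}{\lambda_i^p},
\end{equation}
where $(\lambda_i,\phi_i)$ are the eigenpairs of the Kirchhoff--Laplace operator. Their main result, Theorem 3.1, concerns integer $p\ge1$ and a non-constant completely monotonic $\psi$. It states that $\psi(d_p^2)$ is strictly positive definite and that, if $p\ge2$ and $\psi^{(p-1)}(0^+)$ is finite, the associated process is $p-1$ times mean-square differentiable along the edges and satisfies the Kirchhoff conditions of orders $0$ and $1$. They show by an example that higher-order conditions may be lost in the composition, and they ask which assumptions on the auxiliary process and on $\psi$ would preserve them. They also ask about non-integer $p$.

In this paper we answer both questions and strengthen their theorem in three ways. First, we characterise the auxiliary processes for which the Kirchhoff conditions survive up to order $k$ (Theorem \ref{thm:char}). Provided that it has $k$ finite derivatives at the origin, the profile plays no role. At a vertex of odd degree, the auxiliary process must satisfy the conditions itself and its odd derivatives of order at most $k/2$ must vanish.

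Second, we use this to define distances $d_{p,r}$, for real $p>1/2$ and odd $r$, whose squares differ from $d_p^2$ by a term of finite rank. Let $m$ be the largest integer below $p-1/2$. If $\psi^{(m)}(0^+)$ is finite, the process with covariance $\psi(d_{p,r}^2)$ satisfies the Kirchhoff conditions up to order $\min\{m,2r-1\}$, hence all of them when $r>m/2$ (Theorem \ref{thm:main}). The price is that the edges at a branching point are separated only at the rate $x^r$. For Kirchhoff order $k\ge3$, we prove that no auxiliary process achieves a better rate than our construction with the least odd $r>k/2$ (Corollary \ref{cor:opt}).

Third, for $p>3/2$ we replace the sufficient condition for differentiability by exact statements. We determine the H\"older exponent of the process, and the edge-wise Sobolev spaces of order greater than one that contain its reproducing kernel Hilbert space (RKHS). When $p$ is not a half-integer, we identify the RKHS itself under a necessary and sufficient tail condition on $\psi$. To our knowledge, these statements are new also for the unmodified distance $d_p=d_{p,1}$.

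Several tools are borrowed. The power-series feature map of the Gaussian kernel is classical \citep[see][]{SHS06}. \citet[proof of Theorem 4.1]{FPA26} isolate its linear term to recover the auxiliary process, and our Lemma \ref{lem:feature}(c) extends their device to every degree. Imposing vertex conditions by conditioning appears in \citet{BSW23}. The product estimate in Appendix \ref{app:local} is the usual one for subconvolutive weights \citep[see][]{DG19}. For kernels restricted to smooth submanifolds of $\R^n$, Sobolev native spaces were identified by \citet{FW12}. That result does not apply here, since the embedding behind \eqref{eq:dp} is infinite-dimensional, has finite smoothness and may have zero speed at the vertices.

Section \ref{sec:back} fixes the framework. Section \ref{sec:dist} defines the distances and states the main theorem. Section \ref{sec:smooth} treats general auxiliary processes and optimality. Section \ref{sec:ex} gives two examples, and Section \ref{sec:disc} discusses what remains open. Appendix \ref{app:tech} contains the technical results and Appendix \ref{app:proofs} the proofs of the main ones.

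\section{Mathematical background}\label{sec:back}

\subsection{Metric graphs and Kirchhoff conditions}

Throughout, $G=(V,E)$ is a finite connected metric graph with edge lengths $l_e\in(0,\infty)$ and shortest-path distance $d_{SP}$. After inserting vertices of degree $2$, we may assume that it is simple. The set of edges at a vertex $v$ is $E_v$, and $v$ is a \emph{branching point} if $\deg v\ge3$. Given $v$ and $e\in E_v$, we write $x_e$ for the point of $e$ at distance $x$ from $v$ along $e$, and $\partial_e^jf(v)$ for the $j$th derivative of $x\mapsto f(x_e)$ at $0^+$.

The \emph{Kirchhoff condition of order $j$} at $v$ requires that $\partial_e^jf(v)$ does not depend on $e\in E_v$ if $j$ is even, and that $\sum_{e\in E_v}\partial_e^jf(v)=0$ if $j$ is odd. A function with values in a real Hilbert space belongs to $C^m_k(G)$ if it is of class $C^m$ on each closed edge and satisfies the conditions of orders $0,\dots,k$ at every vertex. We put $C^m(G):=C^m_m(G)$. A process is regarded as a function with values in $L^2(\Omega)$, so its derivatives are mean-square derivatives.

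The \emph{$k$-jet} at $v$ of a real function $f\in C^k_0(G)$ is the family of Taylor polynomials
\[
\Big(\sum_{j=0}^k\partial^j_ef(v)\frac{x^j}{j!}\Big)_{e\in E_v}.
\]
Jets are multiplied componentwise modulo $x^{k+1}$, and the unit is $\one=(1,\dots,1)$. The conditions of orders $0,\dots,k$ say that the jet has the form $(B+O_e)_e$, with $B$ even, each $O_e$ odd and $\sum_eO_e=0$. We call these \emph{Kirchhoff jets}.

For $Z\in C^k_0(G)$ with values in a Hilbert space $\cH$, let $J^k_v(Z)$ be the space of $k$-jets at $v$ of the functions $\ip{a,Z(\cdot)}$, $a\in\cH$. A linear relation holds among the vectors $\partial_e^jZ(v)$ if and only if it holds on $J_v^k(Z)$. If $Z$ is a centred Gaussian process, $J_v^k(Z)$ is therefore the support of its random jet.

\subsection{Isotropic processes}

A \emph{profile} is a continuous, non-constant, completely monotonic function on $[0,\infty)$. By Bernstein's theorem,
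\[
\psi(u)=\int_{[0,\infty)}e^{-tu}\dd\mu(t)
\]
for a finite measure $\mu$ with $\mu((0,\infty))>0$, and $|\psi^{(k)}(0^+)|=\int t^k\dd\mu(t)$. For a continuous $Z:G\to\cH$, put $d_Z(x,y):=\norm{Z(x)-Z(y)}$. The kernel $\psi(d_Z^2)$ is positive semidefinite \citep{Sch38}. Following \citet{FPA26}, we denote by $Y=\Sch_\psi(Z)$ the centred Gaussian process with this covariance. Its RKHS is $\cH_Y$.

\subsection{The Kirchhoff--Laplace operator and Sobolev spaces}

Let $Lf=-f''$, with the Kirchhoff conditions of orders $0$ and $1$. It has an orthonormal basis of eigenfunctions $\phi_i$ with eigenvalues $\lambda_i=\omega_i^2$, where $0=\omega_0<\omega_1\le\cdots$ and $\omega_i\asymp i$ for $i\ge1$ \citep{BK13}. On each edge $\phi_i$ is a sinusoid of frequency $\omega_i$ and $L^2$ norm at most one. Hence
\begin{equation}\label{eq:eig}
\sup|\phi_i^{(j)}|\le C\omega_i^j\qquad(i\ge1,\ j\ge0),
\end{equation}
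and $\phi_i$ satisfies the Kirchhoff conditions of all orders.

From now on $p>1/2$ is real and
\[
m:=\text{the largest integer smaller than }p-\tfrac12 .
\]
Thus $m=p-1$ when $p$ is an integer. Let $\cF_p$ be the space of the functions $f=\sum_{i\ge0} c_i\phi_i$ with $|f|_p^2:=\sum_{i\ge1}\lambda_i^pc_i^2<\infty$, and let $W^s:=\bigoplus_{e}H^s(0,l_e)$.

We use the following standard facts \citep{LM72,Tri06}. The spaces $H^s(0,l)$ form an interpolation scale. For $s>1/2$ they are algebras, stable under composition with smooth functions. Finally, fix an integer $N>s>0$, let $\Delta_h^N$ be the $N$th forward difference, and put $M_f(h):=\norm{\Delta_h^Nf}_{L^2(0,l-Nh)}$, with $M_f(h):=0$ if $Nh\ge l$. Then $f\in H^s(0,l)$ if and only if
\begin{equation}\label{eq:diff}
\norm{f}_{L^2}+\norm{h^{-s}M_f(h)}_{L^2(\dd h/h)}
\end{equation}
is finite, and \eqref{eq:diff} is an equivalent norm.

The next lemma is of a known type \citep[see][for Sobolev spaces on metric graphs]{ABS25}. We include a proof for completeness.

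\begin{lemma}\label{lem:sob}
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\cF_p\subseteq W^p\cap C^m(G)$, and $\norm{f}_{W^p}\le C(\norm{f}_{L^2}+|f|_p)$.
\item $\cF_p$ contains the edge-wise smooth functions that satisfy the Kirchhoff conditions of all orders, and the functions of $W^p$ that vanish near $V$.
\item If $p-1/2\notin\N$, then $\cF_p=W^p\cap C^m(G)$.
\end{enumerate}
\end{lemma}

\section{Conditioned polyharmonic distances}\label{sec:dist}

\subsection{Definition and basic properties}

Put $\varphi_p(x):=(\omega_i^{-p}\phi_i(x))_{i\ge1}\in\ell^2$. By \eqref{eq:eig}, the truncations of this sequence converge uniformly together with $m$ derivatives, so $\varphi_p\in C^m(G)$. Formula \eqref{eq:dp} reads $d_p=d_{\varphi_p}$.

\begin{definition}\label{def:d}
Let $r$ be odd, $1\le r\le m+1$. Let $\mathcal I_r$ be the set of triples $(v,e,j)$ with $v$ a branching point, $e\in E_v$ and $j<r$ odd. Let $P_r$ be the orthogonal projection of $\ell^2$ onto the orthogonal complement of the vectors $\partial_e^j\varphi_p(v)$, $(v,e,j)\in\mathcal I_r$. The \emph{conditioned polyharmonic distance} is
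\[
d_{p,r}(x,y):=\norm{\varphi_{p,r}(x)-\varphi_{p,r}(y)},\qquad \varphi_{p,r}:=P_r\varphi_p .
\]
We also put $\cF_{p,r}:=\{f\in\cF_p:\partial_e^jf(v)=0\text{ for all }(v,e,j)\in\mathcal I_r\}$.
\end{definition}

In particular $d_{p,1}=d_p$. With independent standard Gaussian variables $\xi_i$, the series $\sum_{i\ge1}\xi_i\omega_i^{-p}\phi_i$ is the intrinsic field of \citet{BCSW26}. Then $d_{p,r}^2$ is its variogram after conditioning the derivatives listed in $\mathcal I_r$ to vanish. Explicitly, let $\Sigma$ be the Gram matrix of the vectors $\partial_e^j\varphi_p(v)$, let $\Sigma^-$ be its Moore--Penrose inverse, and let $b(x)$ be the vector of their inner products with $\varphi_p(x)$. Then
\begin{equation}\label{eq:rank}
d_{p,r}^2(x,y)=d_p^2(x,y)-(b(x)-b(y))^\top\Sigma^-(b(x)-b(y)).
\end{equation}

\begin{proposition}\label{prop:basic}
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\cF_{p,r}$ consists of the functions $f=c+\ip{a,\varphi_{p,r}}$ with $c\in\R$ and $a=P_ra$, and $|f|_p=\norm{a}$. Consequently
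\begin{equation}\label{eq:var}
d_{p,r}(x,y)=\max\{f(x)-f(y):f\in\cF_{p,r},\ |f|_p\le1\}.
\end{equation}
\item $d_{p,r}$ is a distance on $G$, and it is unchanged by inserting or removing vertices of degree $2$.
\item If $r\ge3$, then $d_{p,r}\ge c\,d_{SP}^{\,r}$ for some $c>0$.
\end{enumerate}
\end{proposition}

\subsection{The main result}

We first name the vertex conditions that will turn out to hold.

\begin{definition}\label{def:A}
If $\deg v\le2$, let $A_v$ be the space of all Kirchhoff $m$-jets at $v$. If $v$ is a branching point, let $A_v$ be the space of $m$-jets such that, for $j\le m$,
\begin{itemize}
\item $\partial_e^jf(v)=0$ for all $e\in E_v$, if $j<r$ is odd;
\item $\partial_e^jf(v)$ does not depend on $e\in E_v$, if $j<2r$ is even;
\item $\sum_{e\in E_v}\partial_e^jf(v)=0$, if $j<3r$ is odd.
\end{itemize}
Let $\cA_{p,r}$ be the closed subspace of $W^p$ formed by the functions whose $m$-jet at each vertex $v$ lies in $A_v$.
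\end{definition}

\begin{theorem}\label{thm:main}
Let $G$ be a metric graph, $p>1/2$, and $r$ odd with $1\le r\le m+1$. Let $\psi$ be a profile with measure $\mu$, and let $Y$ be the centred Gaussian process with covariance $\psi(d_{p,r}^2)$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item The kernel $\psi(d_{p,r}^2)$ is strictly positive definite on $G\times G$.
\item If $\psi^{(m)}(0^+)$ is finite, then
\[
Y\in C^m_{\min\{m,\,2r-1\}}(G),\qquad\text{and so }\ Y\in C^m(G)\ \text{ if }r>m/2 .
\]
The support of the $m$-jet of $Y$ at each vertex $v$ is exactly $A_v$. In particular, if $2r\le m$, the condition of order $2r$ fails at every branching point.
\item Let $p>3/2$ and $s>1$. Then $\cH_Y\subseteq W^s$ if and only if $s\le p$ and
\begin{equation}\label{eq:tail}
\mu((T,\infty))=O(T^{1/2-s})\qquad\text{as }T\to\infty .
\end{equation}
\item Let $p>3/2$ and $p-1/2\notin\N$. Then $\cA_{p,r}\subseteq\cH_Y$. Equality holds if and only if \eqref{eq:tail} holds with $s=p$, and in that case the norms of $\cH_Y$ and $W^p$ are equivalent on $\cA_{p,r}$.
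\end{enumerate}
\end{theorem}

For integer $p$ and $r=1$, parts (i) and (ii) contain Theorem 3.1 of \citet{FPA26}. They also show that at a branching point the process of that theorem satisfies no linear relation among its derivatives besides the two already known. Taking $r=3$, that is, conditioning only on first derivatives, gives the Kirchhoff conditions up to order $\min\{m,5\}$. Taking $r=5$ gives them up to order $\min\{m,9\}$.

\subsection{Relation with the Whittle--Mat\'ern fields}

The Whittle--Mat\'ern field with covariance operator $(\kappa^2+L)^{-p}$, $\kappa>0$, has RKHS $\cF_p$. For $3/2<p<5/2$, Lemma \ref{lem:sob}(c) gives $\cA_{p,1}=\cF_p$. In this range, which includes the biharmonic distance, the isotropic process built on $d_p$ thus has the same RKHS as the Whittle--Mat\'ern field exactly when \eqref{eq:tail} holds with $s=p$. For $p>5/2$ not a half-integer, and $G$ with a branching point, $\cA_{p,1}$ is strictly larger than $\cF_p$, and no profile makes the two spaces agree.

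\section{Smooth isotropic covariance functions}\label{sec:smooth}

We now let the auxiliary process be arbitrary. The vertex behaviour of $\Sch_\psi(Z)$ is governed by the following identity.

\begin{proposition}\label{prop:alg}
Let $k\ge0$, let $Z\in C^k_0(G)$, and let $\psi$ be a profile with $\psi^{(k)}(0^+)$ finite. Then $Y=\Sch_\psi(Z)$ belongs to $C^k_0(G)$ and, at each vertex $v$, the space $J_v^k(Y)$ is the unital algebra generated by $J_v^k(Z)$.
\end{proposition}

Kirchhoff jets of order $k\ge2$ are not closed under multiplication at a branching point, and this explains the counterexample in \citet[Proposition 4.2]{FPA26}. Classifying the spaces of jets whose products remain Kirchhoff jets answers the question raised there.

\begin{theorem}\label{thm:char}
Under the hypotheses of Proposition \ref{prop:alg}, $Y$ satisfies the Kirchhoff conditions of orders $0,\dots,k$ at $v$ if and only if $Z$ does and one of the following holds.
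\begin{enumerate}[label=\normalfont(\Alph*)]
\item $\partial_e^jZ(v)=0$ for all $e\in E_v$ and all odd $j\le k/2$.
\item There are an odd $j_0\le k/2$ and signs $\epsilon_e=\pm1$ with $\sum_{e\in E_v}\epsilon_e=0$ such that $\partial_e^jZ(v)=0$ for all $e$ and all odd $j<j_0$, and $\epsilon_e\partial_e^jZ(v)$ does not depend on $e$ for all odd $j\le k-j_0$.
\end{enumerate}
\end{theorem}

Condition (A) is empty for $k\le1$, and (B) can only occur when $\deg v$ is even. The theorem shows that the conditioning in Definition \ref{def:d} is essentially forced.

\begin{corollary}\label{cor:opt}
Let $k\ge2$ and let $r$ be the least odd integer greater than $k/2$. Call $Z\in C_0^k(G)$ \emph{admissible} if $\Sch_\psi(Z)\in C^k(G)$ for one, hence every, profile with $\psi^{(k)}(0^+)$ finite. If $m\ge k$, then $\varphi_{p,r}$ is admissible. Moreover:
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $k\ge3$ and $Z$ is admissible, each branching point has two distinct edges $e,e'$ with $d_Z(x_e,x_{e'})=O(x^r)$ as $x\to0$. So, if $G$ has a branching point, no admissible $Z$ improves the exponent in Proposition \ref{prop:basic}(c).
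\item Suppose that $m\ge k$ and that all branching points have odd degree. If $Z$ is admissible and $\norm{\sum c_iZ(x_i)}\le\norm{\sum c_i\varphi_p(x_i)}$ for all finite sums with $\sum c_i=0$, then $d_Z\le d_{p,r}$.
\item There is an injective admissible $Z$ whose first derivative vanishes at no point of any closed edge if and only if every vertex of $G$ has even degree.
\end{enumerate}
\end{corollary}

Along the edges, the regularity is set by whichever of the distance and the profile is rougher.

\begin{proposition}\label{prop:holder}
In the setting of Theorem \ref{thm:main}, let $p>3/2$ and put $\nu:=\sup\{a\ge0:\int t^a\dd\mu(t)<\infty\}$. For every edge, the supremum of the $\alpha\ge0$ such that $Y$ is of class $C^\alpha$ in mean square on the closed edge equals $\min\{p-1/2,\nu\}$.
\end{proposition}

\section{Examples}\label{sec:ex}

\begin{example}[Star]
Let $G$ have centre $v$ and $n\ge3$ edges of length $1$, and take $p=3$, so that $m=2$. The eigenfunctions with non-zero derivatives at $v$ can be taken to be $\sqrt2\,a_e\sin(\omega x)$, with $\omega\in\pi(\N^+-\frac12)$ and $a$ in an orthonormal basis of $\one^\perp$. Hence $\ip{\varphi_3(x_e),\partial_{e'}\varphi_3(v)}=(\delta_{ee'}-1/n)g(x)$, where
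\[
g(x)=2\sum_\omega\frac{\sin(\omega x)}{\omega^5}=\frac x3-\frac{x^3}6+\frac{x^4}{24}.
\]
Let $u_e$ be the projection on $\one^\perp$ of the $e$th unit vector. Since $g'(0)=1/3$, formula \eqref{eq:rank} becomes
\[
d_{3,3}^2(x_e,y_{e'})=d_3^2(x_e,y_{e'})-3\,\norm{g(x)u_e-g(y)u_{e'}}^2 .
\]
For every profile with $\psi''(0^+)$ finite, $\psi(d_{3,3}^2)$ defines a process in $C^2(G)$, whereas $\psi(d_3^2)$ does not.
\end{example}

\begin{example}[Mat\'ern profile]
Let $\psi(u)\propto(\kappa\sqrt u)^\nu K_\nu(\kappa\sqrt u)$ with $\kappa,\nu>0$. Then $\dd\mu(t)\propto t^{-\nu-1}e^{-\kappa^2/(4t)}\dd t$, so $\mu((T,\infty))\asymp T^{-\nu}$. On any metric graph, $Y\in C^m(G)$ if $\nu>m$ and $r>m/2$. For $p>3/2$ the H\"older exponent is $\min\{p-1/2,\nu\}$. If also $p-1/2\notin\N$, then $\cH_Y=\cA_{p,r}$ exactly when $\nu\ge p-1/2$. At $\nu=p-1/2$ the moment of $\mu$ of order $p-1/2$ is infinite, so \eqref{eq:tail} cannot be replaced by a moment condition.
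\end{example}

\section{Discussion and conclusions}\label{sec:disc}

Isotropy is compatible with Kirchhoff conditions of every finite order, on every metric graph. The composition with a profile generates an algebra of jets, and a finite-rank correction of $d_p^2$ keeps that algebra within the Kirchhoff conditions. This has a cost for modelling: with $r\ge3$, the first derivative of $Y$ vanishes at the branching points. At vertices of odd degree, Theorem \ref{thm:char} shows that no process of the form $\Sch_\psi(Z)$ with second-order conditions can avoid it.

Some cases are not covered. The Sobolev and H\"older statements assume $p>3/2$. The identification of $\cH_Y$ also excludes half-integer $p$, where Lemma \ref{lem:sob}(c) is not available. When the tail of $\mu$ is heavier than $T^{1/2-p}$, we know which spaces $W^s$ with $s>1$ contain $\cH_Y$, but we have not described $\cH_Y$ itself.

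\appendix

\section{Technical results}\label{app:tech}

We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on $G$, $\psi$ and the fixed exponents, but not on points, scales or functions.

\subsection{Sobolev spaces}

\begin{proof}[Proof of Lemma \ref{lem:sob}]
Fix an integer $n>p/2$. The domain of $L^n$ is $D(L^n)=W^{2n}\cap C^{2n-1}(G)$, with equivalent norms. The spaces $\cF_p$ and $W^p$ are the interpolation spaces of exponent $p/(2n)$ between $L^2$ and, respectively, $D(L^n)$ and $W^{2n}$. This gives the embedding in (a) and the first claim in (b). By \eqref{eq:eig}, the expansion of $f\in\cF_p$ converges uniformly with $m$ derivatives, so $f\in C^m(G)$. Multiplication by a smooth function supported inside an edge maps $L^2(\R)$ to $L^2(G)$ and $H^{2n}(\R)$ to $D(L^n)$. Interpolating gives the second claim in (b).

For (c), let $f\in W^p\cap C^m(G)$. Take an edge-wise smooth partition of unity $(\chi_v)_{v\in V}$, where $\chi_v$ is supported on the edges of $E_v$ and vanishes near the other vertices. It suffices to show that $\chi_vf\in\cF_p$. Let $f_e\in H^p(0,\infty)$ be its restriction to $e\in E_v$, extended by zero, and let $\bar f$ be the average of the $f_e$. Up to order $m$, the odd derivatives of $\bar f$ and the even derivatives of $f_e-\bar f$ vanish at $0$.

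When $p-1/2\notin\N$, two $H^p$ functions on opposite half-lines whose derivatives up to order $m$ agree at $0$ form a function in $H^p(\R)$ \citep[Chapter 1, Section 11]{LM72}. So the even extension $g$ of $\bar f$ and the odd extensions $g_e$ of $f_e-\bar f$ lie in $H^p(\R)$, and $\sum_eg_e=0$.

Let $X^s$ be the space of such tuples $(g,(g_e))$ with entries in $H^s(\R)$. It is the range of a bounded projection that does not depend on $s$, so the $X^s$ form an interpolation scale. Choose a smooth $\tilde\chi$, supported on the edges of $E_v$, vanishing near the other vertices and equal to $1$ on the support of $\chi_v$. The map sending a tuple to the function equal to $\tilde\chi\,(g+g_e)$ on $e$ is bounded from $X^0$ to $L^2(G)$ and from $X^{2n}$ to $D(L^n)$. It therefore maps $X^p$ into $\cF_p$, and it sends our tuple to $\chi_vf$.
\end{proof}

\subsection{The feature map}

Let $\cH$ be a separable Hilbert space and let $\cK$ be the orthogonal sum of its symmetric tensor powers. Define
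\[
\Phi(w):=e^{-\norm w^2}\Big(\sqrt{2^n/n!}\;w^{\otimes n}\Big)_{n\ge0}\in\cK,\qquad\text{so that}\quad\ip{\Phi(w),\Phi(w')}=e^{-\norm{w-w'}^2}.
\]
The vectors $\Phi(w)$ span a dense subspace, so $U_z\Phi(w):=\Phi(w+z)$ defines a group of orthogonal operators on $\cK$. The map $\Phi$ is smooth, and each of its derivatives is bounded, because the derivative at $w$ is $U_w$ composed with the derivative at $0$.

Let $Z:G\to\cH$ be continuous and $Y=\Sch_\psi(Z)$. Define $\Theta(x)\in L^2(\mu;\cK)$ by $\Theta(x)(t):=\Phi(\sqrt t\,Z(x))$. Then $\ip{\Theta(x),\Theta(y)}=\psi(d_Z^2(x,y))$, so $Y$ and $\Theta$ differ by a linear isometry.

\begin{lemma}\label{lem:feature}
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\cH_Y$ consists of the functions
\begin{equation}\label{eq:rep}
f=\int f_t\dd\mu(t),\qquad f_t:=\ip{F(t),\Phi(\sqrt t\,Z)},\qquad F\in L^2(\mu;\cK).
\end{equation}
\item If $Z\in C_0^k(G)$ and $\int t^k\dd\mu<\infty$, then $Y\in C_0^k(G)$, and \eqref{eq:rep} may be differentiated $k$ times under the integral.
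\item Choose $0<t_1<t_2$ with $\mu([t_1,t_2])>0$ and put $q:=\int_{[t_1,t_2]}e^{-t\norm Z^2}\dd\mu(t)>0$. Let $\cB$ be the unital algebra generated by the functions $\ip{a,Z}$, $a\in\cH$. Then $q\cB\subseteq\cH_Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the description of an RKHS through a feature map. For (b), the chain rule bounds the $j$th derivative of $\Phi(\sqrt t\,Z)$ by $C(1+t)^{j/2}$, and dominated convergence applies. For (c), let $a$ be the symmetrisation of $a_1\otimes\dots\otimes a_n$, and take $F(t)=\sqrt{n!/(2t)^n}\,a$ for $t\in[t_1,t_2]$ and $F(t)=0$ otherwise. Then \eqref{eq:rep} gives $f=q\prod_i\ip{a_i,Z}$.
\end{proof}

Let $Q$ be the operator on $\cK$ that multiplies the $n$th component by $e^{-3n}$, and put $\Psi:=Q^{-1}\Phi$. The series defining $\Psi$ has infinite radius of convergence, so $\Psi$ is smooth, with derivatives bounded on bounded sets.

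\begin{lemma}\label{lem:decay}
$\norm{QU_zQ}\le Ce^{-\norm z^2/2}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Splitting $\cH=\R z\oplus z^\perp$ factorises $\cK$ as a tensor product, in which $Q=Q\otimes Q$ and $U_z=U_{\norm z}\otimes I$. Since $\norm Q=1$, we may assume that $\cH=\R$ and $z\ge0$. Then $\cK=\ell^2$. The identity $\ip{\Phi(a),U_z\Phi(b)}=e^{-(a-b-z)^2}$ shows that the entries $U_{jn}$ of $U_z$ satisfy
\[
\sum_{j,n\ge0}U_{jn}\frac{(\sqrt2a)^j(\sqrt2b)^n}{\sqrt{j!\,n!}}=\exp\big(2ab+2z(a-b)-z^2\big).
\]
Both sides are entire in $(a,b)$. Apply Cauchy's estimate with $|a|^2=j/2$ and $|b|^2=n/2$. There $2|ab|\le(j+n)/2$ and $2z(|a|+|b|)\le z^2/2+2(j+n)$. Since $j!\le j^j$, we get $|U_{jn}|\le e^{5(j+n)/2-z^2/2}$. Thus $\norm{QU_zQ}\le\sum_{j,n}e^{-(j+n)/2}e^{-z^2/2}$.
\end{proof}

\subsection{Geometry of the embedding on an edge}

In the rest of this appendix $p>3/2$. We fix an edge, identified with $[0,l]$, and write $\varphi=\varphi_{p,r}$, $d=d_{p,r}$ and $\sigma=\norm{\varphi'}$. We also fix $\beta$ with
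\[
\beta_0:=\frac{p-3/2}{p-1/2}<\beta<\min\{1,p-3/2\}.
\]

\begin{lemma}\label{lem:geom}
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\varphi'$ is $\beta$-H\"older, and $\sigma(y)\gtrsim\min\{y,l-y\}^{p-3/2}$.
\item For $y_*\in[0,l]$ and $R>0$, the set $X=\{y\in[0,l]:d(y_*,y)\le R\}$ satisfies $\int_X\sigma^2\lesssim R$.
\item Let $Y=\Sch_\psi(\varphi)$, $y\in(0,l)$ and $N\ge1$. If $\norm{\Delta_h^NY(y)}_{L^2(\Omega)}=O(h^\alpha)$ as $h\to0^+$, then $\mu((T,\infty))=O(T^{-\alpha})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:eig}, $\norm{\varphi'(x)-\varphi'(y)}^2\lesssim\sum_i\omega_i^{2-2p}(\omega_i|x-y|)^{2\beta}\lesssim|x-y|^{2\beta}$. Next, let $\delta=\min\{y,l-y\}>0$ and $g=\delta\chi((\cdot-y)/\delta)$, where $\chi\in C_c^\infty(-1,1)$ and $\chi'(0)=1$. Then $g\in\cF_{p,r}$ and $\norm{L^ng}_{L^2}\lesssim\delta^{3/2-2n}$ for each $n\ge0$. H\"older's inequality on the spectral coefficients gives $|g|_p\lesssim\delta^{3/2-p}$. By Proposition \ref{prop:basic}(a), $1=g'(y)\le|g|_p\,\sigma(y)$.

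(b) For $x\in(0,l)$ put $\ell(x):=c\,\sigma(x)^{1/\beta}$ and $I(x):=[x-\ell(x),x+\ell(x)]\cap[0,l]$. Take $c$ so small that $\ell\le l$ and $\norm{\varphi'-\varphi'(x)}\le\sigma(x)/2$ on $I(x)$. Then $d(y,y')\ge\sigma(x)|y-y'|/2$ on $I(x)$, so $|I(x)\cap X|\le4R/\sigma(x)$.

If $|x-y|\le2^{-1/\beta}\ell(y)$, then $\sigma(y)/2\le\sigma(x)\le3\sigma(y)/2$, and hence $y\in I(x)$. It follows that
\[
\sigma(y)^2\lesssim\int_0^l1_{\{y\in I(x)\}}\frac{\sigma(x)^2}{\ell(x)}\dd x .
\]
Integrating over $y\in X$ gives $\int_X\sigma^2\lesssim R\int_0^l\sigma^{1-1/\beta}$. The last integral is finite by (a), because $\beta>\beta_0$ is equivalent to $(p-3/2)(1/\beta-1)<1$.

(c) For small $h$, the points $y,y+h,\dots,y+Nh$ are at mutual $d$-distance at least $\sigma(y)h/2$. Hence there is $\Lambda$ such that, for $t>\Lambda h^{-2}$, the matrix of $e^{-td^2}$ at these points has off-diagonal entries at most $1/(2N)$. Its least eigenvalue is then at least $1/2$. For all other $t$ it is positive semidefinite. Integrating in $t$ gives $\norm{\Delta_h^NY(y)}^2\ge\frac12\mu((\Lambda h^{-2},\infty))$.
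\end{proof}

\subsection{Local linearisation}\label{app:local}

Let $\cS:=H^p(0,1)$. The function $k(\xi)=(1+\xi^2)^{-p}$ satisfies $k*k\le Ck$. We norm $\cS$ so that its reproducing kernel $K$ is the restriction of the stationary kernel with spectral density $k/C$. Then $K-K^2$ is positive semidefinite.

For a map $\eta$ from $[0,1]$ to a Hilbert space, put
\[
[\eta]:=\sup_{\norm a\le1}\norm{\ip{a,\eta(\cdot)}}_{\cS}.
\]
For scalar $\eta$ this is $\norm\eta_\cS$. By the inclusion theorem of \citet{Aro50}, $[\eta]\le\Lambda$ if and only if $\Lambda^2K(u,u')-\ip{\eta(u),\eta(u')}$ is positive semidefinite. The Schur product theorem therefore gives
\[
[\eta\otimes\tilde\eta]\le[\eta][\tilde\eta].
\]
Suppose that $[\eta]$, $[\tilde\eta]$ and the $\cS$-norms of $\norm\eta^2$ and $\norm{\tilde\eta}^2$ are at most $\Lambda$. Then $[\eta^{\otimes n}-\tilde\eta^{\otimes n}]\le n\Lambda^{n-1}[\eta-\tilde\eta]$, and similarly for the powers of the squared norms. Summing the series for $\Psi$ and for the exponential yields
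\begin{equation}\label{eq:lip}
[\Psi(\eta)]\le C_\Lambda,\qquad[\Psi(\eta)-\Psi(\tilde\eta)]\le C_\Lambda\Big([\eta-\tilde\eta]+\big\lVert\norm\eta^2-\norm{\tilde\eta}^2\big\rVert_\cS\Big).
\end{equation}

\begin{lemma}\label{lem:local}
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\norm\varphi^2\in H^p(0,l)$. For $0\le\tau\le1/l$ and $F\in\cK$, we have $\norm{\ip{F,\Phi(\tau\varphi)}}_{H^p(0,l)}\lesssim\norm F$.
\item For $\tau\ge1/l$ and $0\le y\le l-1/\tau$, put $\eta(u):=\tau(\varphi(y+u/\tau)-\varphi(y))$ and $\tilde\eta(u):=u\varphi'(y)$. Then $[\Psi(\eta)-\Psi(\tilde\eta)]\lesssim\tau^{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that
\begin{equation}\label{eq:proj}
\norm{P_rw}^2=\norm w^2-\sum_b\ip{b,w}^2,
\end{equation}
where $b$ runs over a finite orthonormal set.

(a) Lemma \ref{lem:sob}(a) gives $\norm{\ip{a,\varphi_p}}_{H^p}\lesssim\norm a$. By \eqref{eq:eig} and interpolation, $\norm{\phi_i^2}_{H^p}\lesssim\omega_i^p$. So $\norm{\varphi_p}^2=\sum\omega_i^{-2p}\phi_i^2$ converges in $H^p$, and $\norm\varphi^2\in H^p$ by \eqref{eq:proj}. Now apply the first bound in \eqref{eq:lip} to $u\mapsto\tau\varphi(lu)$, and recall that $\Phi=Q\Psi$.

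(b) Both $[\tilde\eta]$ and the $\cS$-norm of $\norm{\tilde\eta}^2$ are bounded uniformly. By \eqref{eq:lip}, it suffices to prove
\begin{equation}\label{eq:two}
[\eta-\tilde\eta]\lesssim\tau^{-\beta},\qquad\big\lVert\norm\eta^2-\norm{\tilde\eta}^2\big\rVert_\cS\lesssim\tau^{-\beta}.
\end{equation}
By \eqref{eq:proj}, it is enough to do so with $\varphi_p$ in place of $\varphi$. Put
\[
\mathcal Rg(u):=\tau\big(g(y+u/\tau)-g(y)\big)-ug'(y).
\]
If $\omega_i\le\tau$, then \eqref{eq:eig} bounds every derivative of $\mathcal R\phi_i$ on $[0,1]$ by $C\omega_i^2/\tau$. Hence $\norm{\mathcal R\phi_i}_\cS\lesssim\omega_i^{1+\beta}\tau^{-\beta}$.

For the first bound in \eqref{eq:two}, let $\norm a\le1$ and split $\ip{a,\varphi_p}=g_1+g_2$ according to whether $\omega_i\le\tau$ or $\omega_i>\tau$. Since $1+\beta-p<-1/2$,
\[
\norm{\mathcal Rg_1}_\cS\lesssim\tau^{-\beta}\sum_i|a_i|\,\omega_i^{1+\beta-p}\lesssim\tau^{-\beta}.
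\]
Moreover $\norm{g_2}_{L^2}\le\tau^{-p}$ and $\norm{g_2}_{H^p}\lesssim1$. Rescaling \eqref{eq:diff} gives $\norm{\tau g_2(y+\cdot/\tau)}_\cS\lesssim\tau^{3/2-p}$. Subtracting the first-order Taylor polynomial at $0$ is a bounded operation on $\cS$, as $p>3/2$. So $\norm{\mathcal Rg_2}_\cS\lesssim\tau^{3/2-p}\lesssim\tau^{-\beta}$.

For the second bound, write $\norm\eta^2-\norm{\tilde\eta}^2=\sum_i\omega_i^{-2p}h_i$, where
\[
h_i(u):=\tau^2\big(\phi_i(y+u/\tau)-\phi_i(y)\big)^2-u^2\phi_i'(y)^2 .
\]
If $\omega_i\le\tau$, then $h_i=\mathcal R\phi_i\cdot(\mathcal R\phi_i+2u\phi_i'(y))$ has $\cS$-norm $\lesssim\omega_i^{2+\beta}\tau^{-\beta}$. If $\omega_i>\tau$, then \eqref{eq:eig} and interpolation give $\norm{h_i}_\cS\lesssim\tau^2(\omega_i/\tau)^p+\omega_i^2$. Since $\omega_i\asymp i$, the two ranges contribute $O(\tau^{-\beta})$ and $O(\tau^{3-2p})$ respectively. This proves \eqref{eq:two}.
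\end{proof}

\subsection{The estimate for a Gaussian profile}

\begin{lemma}\label{lem:gauss}
Let $1<s\le p<N$, with $N$ the order of the differences in $M_f$. Put $\theta(u):=\min\{u^{1-s},u^{N-s}\}$ and $\varepsilon:=\beta-\beta_0>0$. There is $C$ such that, for all $\tau\ge1/l$ and $F\in\cK$, the function $f=\ip{F,\Phi(\tau\varphi)}$ satisfies
\[
h^{-s}M_f(h)\le C\tau^{s-1/2}\theta(\tau h)\norm F+\zeta(h)\qquad(h>0)
\]
for some $\zeta\ge0$ with $\norm\zeta_{L^2(\dd h/h)}\le C\tau^{s-1/2-\varepsilon}\norm F$.
\end{lemma}

\begin{proof}
Let the points $y_j$ be the multiples of $1/(2\tau)$ in $[0,l-1/\tau)$, together with $l-1/\tau$. Put $I_j:=[y_j,y_j+1/\tau]$. Each point of $[0,l]$ lies in at most four of these intervals, and each subinterval of length at most $1/(2\tau)$ lies in one of them. Define
\[
F_j:=QU_{-\tau\varphi(y_j)}F,\qquad w_j:=\sigma(y_j)^2+\tau^{-2\beta_0}.
\]

\emph{Step 1: almost orthogonality.} We claim that
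\begin{equation}\label{eq:ao}
\sum_jw_j\norm{F_j}^2\lesssim\norm F^2 .
\end{equation}
Let $T$ be the operator $F\mapsto(\sqrt{w_j}F_j)_j$. The $(i,j)$ block of $TT^*$ is $\sqrt{w_iw_j}\,QU_{\tau(\varphi(y_j)-\varphi(y_i))}Q$. By Lemma \ref{lem:decay} and Schur's test with the weights $\sqrt{w_j}$,
\[
\norm T^2\lesssim\max_i\sum_jw_j\,e^{-\tau^2d(y_i,y_j)^2/2}.
\]
For $y\in I_j$ we have $\tau d(y,y_j)\lesssim1$ and, by Lemma \ref{lem:geom}(a), $w_j\lesssim\sigma(y)^2+\tau^{-2\beta_0}$. So the sum is at most a constant times
\begin{align*}
&\tau\int_0^l\big(\sigma(y)^2+\tau^{-2\beta_0}\big)e^{-\tau^2d(y_i,y)^2/4}\dd y\\
&\qquad\le2\tau\int_0^l\sigma(y)^2e^{-\tau^2d(y_i,y)^2/4}\dd y+\tau^{1-2\beta_0}\big|\{\sigma<\tau^{-\beta_0}\}\big| .
\end{align*}
By Lemma \ref{lem:geom}(b), the first term is $\lesssim\sum_{n\ge0}(n+1)e^{-n^2/4}$. By Lemma \ref{lem:geom}(a), the set in the second has measure $\lesssim\tau^{-\beta_0/(p-3/2)}=\tau^{\beta_0-1}$. Both terms are bounded, which proves \eqref{eq:ao}.

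\emph{Step 2: local splitting.} Let $\eta_j,\tilde\eta_j$ be as in Lemma \ref{lem:local}(b), with $y=y_j$. For $u\in[0,1]$,
\[
f(y_j+u/\tau)=\ip{F_j,\Psi(\eta_j(u))}=g_j(u)+\rho_j(u),\qquad g_j:=\ip{F_j,\Psi(\tilde\eta_j)}.
\]
That lemma gives $\norm{\rho_j}_\cS\lesssim\tau^{-\beta}\norm{F_j}$. Since $\sigma$ is bounded, the chain rule gives $|g_j^{(n)}|\lesssim\sigma(y_j)\norm{F_j}$ for $1\le n\le N$. By \eqref{eq:ao},
\begin{equation}\label{eq:split}
\sum_j\max_{1\le n\le N}\norm{g_j^{(n)}}_\infty^2\lesssim\norm F^2,\qquad\sum_j\norm{\rho_j}_\cS^2\lesssim\tau^{-2\varepsilon}\norm F^2 .
\end{equation}

\emph{Step 3: differences.} From \eqref{eq:split} we get
\[
\norm{f'}_{L^2}^2\le\tau\sum_j\norm{g_j'+\rho_j'}^2_{L^2(0,1)}\lesssim\tau\norm F^2 .
\]
Hence $M_f(h)\lesssim h\tau^{1/2}\norm F$. For $\tau h>1/(2N)$ this is the required bound, with $\zeta(h)=0$.

For $\tau h\le1/(2N)$, each interval $[y,y+Nh]\subseteq[0,l]$ lies in some $I_j$. Therefore $M_f(h)^2\le\tau^{-1}\sum_jM_{g_j+\rho_j}(\tau h)^2$, where the moduli on the right refer to $[0,1]$. As $M_{g_j}(\tau h)\le(\tau h)^N\norm{g_j^{(N)}}_\infty$, the bound holds with
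\[
\zeta(h)=h^{-s}\tau^{-1/2}\Big(\sum_jM_{\rho_j}(\tau h)^2\Big)^{1/2}.
\]
By \eqref{eq:diff} and $s\le p$, we have $\norm\zeta^2_{L^2(\dd h/h)}\lesssim\tau^{2s-1}\sum_j\norm{\rho_j}_\cS^2$. The second bound in \eqref{eq:split} completes the proof.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

Below, a \emph{cut-off polynomial} at $v$ is a function equal to $\chi(x)\pi_e(x)$ at $x_e$, $e\in E_v$, and to zero elsewhere. Here the $\pi_e$ are polynomials and $\chi$ is a smooth function with small support, equal to $1$ near $0$. By Lemma \ref{lem:sob}(b), it lies in $\cF_p$ if the even parts of the $\pi_e$ coincide and their odd parts sum to zero.

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(a) The elements of $\cF_p$ are the functions $f=c+\ip{a,\varphi_p}$, with $|f|_p=\norm a$. For $1\le j\le m$ we have $\partial_e^jf(v)=\ip{a,\partial_e^j\varphi_p(v)}$. So $f\in\cF_{p,r}$ if and only if $a=P_ra$, and \eqref{eq:var} follows.

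(b) The edge-wise smooth functions that are constant near each vertex lie in $\cF_{p,r}$ and separate points. So $\varphi_{p,r}$ is injective. Vertices of degree $2$ affect neither $L$ nor the set of branching points, hence they do not affect \eqref{eq:var}.

(c) By compactness, it suffices to consider $x,y$ near a given point $v$, which we may regard as a vertex. If $\deg v\ge2$, choose distinct $e,e'\in E_v$ whose union contains $x$ and $y$. The cut-off polynomial with $\pi_e(u)=u^r$, $\pi_{e'}(u)=-u^r$ and all other $\pi$'s zero lies in $\cF_{p,r}$. In the signed coordinate along $e\cup e'$ it equals $u^r$ near $v$, and $|u^r-u'^r|\ge2^{1-r}|u-u'|^r$. If $\deg v=1$, use $\pi_e(u)=u^2$ and $|u^2-u'^2|\ge|u-u'|^2\ge|u-u'|^r$ for $u,u'\in[0,1]$. In both cases \eqref{eq:var} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Lemma \ref{lem:feature}(b) gives $Y\in C_0^k(G)$. The space $J_v^k(Y)$ is the set of $k$-jets of the elements of $\cH_Y$. Let $A$ be the unital algebra generated by $J_v^k(Z)$.

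We first show that the jet of $g\circ Z$ lies in $A$ for every smooth $g:\cH\to\R$. Put $T_e(x):=\sum_{j=1}^k\partial_e^jZ(v)x^j/j!$. The jet of $g\circ Z$ is obtained by substituting $T_e$ in the Taylor polynomial of $g$ at $Z(v)$. Expand the $T_e$ in an orthonormal basis $(a_i)$ of the finite-dimensional span of their coefficients. The jet is then a polynomial in the jets $(\ip{a_i,T_e})_e$. Each of these differs from an element of $J_v^k(Z)$ by a multiple of $\one$, so the jet lies in $A$.

This applies to each $f_t$ in \eqref{eq:rep}. Differentiating under the integral gives $J_v^k(Y)\subseteq A$. It also applies to $q$ and $1/q$, so the jet of $q$ is invertible in $A$. By Lemma \ref{lem:feature}(c), $J_v^k(Y)$ contains the product of this jet with every element of $A$. Hence $J_v^k(Y)\supseteq A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By Proposition \ref{prop:alg}, we must decide when the algebra generated by $J:=J_v^k(Z)$ consists of Kirchhoff jets. This requires that $J$ does, which we now assume. All identities below are modulo $x^{k+1}$. The product of two elements of $J$ is
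\[
(B+O_e)(B'+O_e')=(BB'+O_eO_e')+(BO_e'+B'O_e),
\]
split into even and odd parts. So a necessary condition is that
\begin{equation}\label{eq:star}
O_eO_e'\ \text{ does not depend on }e,\ \text{ for any two elements of }J.
\end{equation}
It is also sufficient. Indeed, by induction, every product of elements of $J$ then has an even part that does not depend on $e$. Its odd part is a combination of odd parts of elements of $J$, with even polynomial coefficients that do not depend on $e$, and so it sums to zero over $e$. It remains to show that \eqref{eq:star} is equivalent to (A) or (B).

Under (A), all the products $O_eO_e'$ vanish. Under (B), we can write $O_e=\epsilon_eO+R_e$, with $O$ divisible by $x^{j_0}$ and $R_e$ by $x^{k+1-j_0}$. Since $k+1-j_0>j_0$, we get $O_eO_e'=OO'$.

Conversely, assume \eqref{eq:star}. Let $j_0$ be the least degree of a monomial that occurs in the odd part of an element of $J$. If there is none, or if $2j_0>k$, then (A) holds. Otherwise, choose an element of $J$ and an edge $e_0$ with $O_{e_0}=cx^{j_0}+\cdots$ and $c\ne0$. Comparing the coefficients of $x^{2j_0}$ in $O_e^2=O_{e_0}^2$ gives $O_e=\epsilon_ecx^{j_0}+\cdots$, with $\epsilon_e=\pm1$. From $\sum_eO_e=0$ we get $\sum_e\epsilon_e=0$.

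A polynomial whose lowest term has degree $j_0$ annihilates only the multiples of $x^{k+1-j_0}$. Thus $(O_e-\epsilon_eO_{e_0})(O_e+\epsilon_eO_{e_0})=0$ implies that $O_e\equiv\epsilon_eO_{e_0}$ modulo $x^{k+1-j_0}$. For any element of $J$, the odd part $O'_e$ is divisible by $x^{j_0}$. Therefore
\[
O_{e_0}O_{e_0}'=O_eO_e'=\epsilon_eO_{e_0}O_e'.
\]
Hence $\epsilon_eO_e'\equiv O_{e_0}'$ modulo $x^{k+1-j_0}$, which is (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take $Z=\varphi:=\varphi_{p,r}$. By Proposition \ref{prop:basic}(a), the algebra $\cB$ of Lemma \ref{lem:feature}(c) is the one generated by $\cF_{p,r}$.

(i) The unital algebra $\cB$ separates points, so it interpolates arbitrary values on any finite set. The same is true of $q\cB\subseteq\cH_Y$. Point evaluations at distinct points are therefore linearly independent on $\cH_Y$, which is strict positive definiteness.

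(ii) By Lemma \ref{lem:sob}(a) and the use of cut-off polynomials, the $m$-jets of $\cF_{p,r}$ at $v$ are spanned by
\begin{itemize}
\item $\one x^j$, with $j$ even;
\item $ax^j$, with $a\perp\one$ and $j$ odd, where $j\ge r$ if $v$ is a branching point.
\end{itemize}
By Proposition \ref{prop:alg}, $Y\in C_0^m(G)$ and $J_v^m(Y)$ is the algebra generated by these jets. If $\deg v\le2$, they span all the Kirchhoff jets. These satisfy \eqref{eq:star}, so the algebra is $A_v$.

Let $\deg v\ge3$. A product of generators with at most one odd factor is again a generator. A product with at least two odd factors has even degree at least $2r$ or odd degree at least $3r$, and $A_v$ imposes no condition in these degrees. So the algebra is contained in $A_v$. For the converse, let $\delta_1,\delta_2,\delta_3$ be the unit vectors of any three distinct edges. Componentwise,
\[
\delta_1=(\delta_1-\delta_2)(\delta_1-\delta_3)=(\delta_1-\delta_2)^2(\delta_1-\delta_3).
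\]
So the algebra contains $\delta_1x^j$ for every even $j\ge2r$ and every odd $j\ge3r$, and it equals $A_v$. The remaining claims can be read from Definition \ref{def:A}.

(iii) \emph{Necessity.} Suppose that $\cH_Y\subseteq W^s$. Then $q\in W^s$, hence $1/q\in W^s$, and $q\cF_{p,r}\subseteq\cH_Y$ gives $\cF_{p,r}\subseteq W^s$. As $\cF_{p,r}$ contains every $H^p$ function supported inside an edge, $s\le p$.

By the closed graph theorem, the inclusion of $\cH_Y$ in $W^s$ is continuous. For $g\in H^s(\R)$ and $N>s$, the Cauchy--Schwarz inequality gives
\[
|\Delta_h^Ng|\lesssim\int\min\{1,|h\xi|\}^N|\hat g(\xi)|\dd\xi\lesssim h^{s-1/2}\norm g_{H^s}.
\]
So, at an interior point $y$ of an edge,
\[
\norm{\Delta_h^NY(y)}_{L^2(\Omega)}=\sup_{\norm f_{\cH_Y}\le1}|\Delta_h^Nf(y)|\lesssim h^{s-1/2}.
\]
Lemma \ref{lem:geom}(c) now gives \eqref{eq:tail}.

\emph{Sufficiency.} Assume $s\le p$ and \eqref{eq:tail}. Fix an edge $[0,l]$, an integer $N>p$ and $f$ as in \eqref{eq:rep}. By Lemma \ref{lem:local}(a), the part of the integral over $t\le l^{-2}$ lies in $H^p(0,l)$. We may thus assume that $F(t)=0$ for $t\le l^{-2}$, and restrict all integrals to $t>l^{-2}$. The function $f$ is bounded, and $M_f\le\int M_{f_t}\dd\mu(t)$. Lemma \ref{lem:gauss}, with $\tau=\sqrt t$, gives
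\[
h^{-s}M_f(h)\le C\,\Xi(h)+\int\zeta_t(h)\dd\mu(t),
\]
where
\[
\Xi(h):=\int t^{(s-1/2)/2}\,\theta(\sqrt t\,h)\norm{F(t)}\dd\mu(t).
\]
We take for $\zeta_t$ the smallest non-negative function for which the lemma holds, so that it is jointly measurable. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\Big\lVert\int\zeta_t\dd\mu(t)\Big\rVert_{L^2(\dd h/h)}\lesssim\Big(\int t^{s-1/2-\varepsilon}\dd\mu(t)\Big)^{1/2}\norm F_{L^2(\mu;\cK)},
\]
which is finite by \eqref{eq:tail}. For the first term,
\[
\Xi(h)^2\le\int t^{s-1/2}\theta(\sqrt t\,h)\dd\mu(t)\cdot\int\theta(\sqrt t\,h)\norm{F(t)}^2\dd\mu(t).
\]
By \eqref{eq:tail}, the integral of $t^{s-1/2}$ over $(4^nl^{-2},4^{n+1}l^{-2}]$ is bounded uniformly in $n\ge0$. So the first factor is $\lesssim\sum_n\theta(2^nh/l)$, which is bounded uniformly in $h$ because $1<s<N$. Since $\int_0^\infty\theta(u)\dd u/u<\infty$, Fubini's theorem gives $\int\Xi(h)^2\dd h/h\lesssim\norm F^2_{L^2(\mu;\cK)}$. Hence \eqref{eq:diff} is finite and $f\in H^s(0,l)$.

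(iv) We first show that $\cA_{p,r}\subseteq\cB$. Let $f\in\cA_{p,r}$. By the proof of (ii), for each $v$ there is a sum of products of cut-off polynomials from $\cF_{p,r}$ that has the same $m$-jet as $f$ at $v$ and vanishes near the other vertices. After subtracting these from $f$, we are left with an element of $W^p$ whose $m$-jets all vanish. It lies in $\cF_{p,r}$ by Lemma \ref{lem:sob}(c). So $f\in\cB$.

The function $1/q$ is a smooth function of $\norm\varphi^2$, so it lies in $W^p$ by Lemma \ref{lem:local}(a). Its jets lie in $A_v$ by the proof of Proposition \ref{prop:alg}. Since $W^p$ and the $A_v$ are algebras, $f/q\in\cA_{p,r}\subseteq\cB$ for every $f\in\cA_{p,r}$. Thus $f\in q\cB\subseteq\cH_Y$.

If equality holds, then (iii) gives \eqref{eq:tail} with $s=p$. Conversely, this condition implies $\cH_Y\subseteq W^p$ by (iii). It also implies $\int t^m\dd\mu<\infty$, as $m<p-1/2$. By (ii), the jets of the elements of $\cH_Y$ then lie in $A_v$, so $\cH_Y\subseteq\cA_{p,r}$. The two norms are complete and make point evaluations continuous, so they are equivalent by the closed graph theorem.
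\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
By Theorem \ref{thm:char}, admissibility does not depend on the profile. If $m\ge k$, then $\varphi_{p,r}$ is admissible by Theorem \ref{thm:main}(ii), applied with $\psi(u)=e^{-u}$, because $2r-1\ge k$.

(a) In case (A) take any two edges. In case (B) take two edges with the same sign, which exist because $\deg v\ge3$. Along these edges, the even derivatives of $Z$ of order at most $k$ agree. So do the odd ones of order at most $k/2$, since $k/2\le k-j_0$. Hence all derivatives of order less than $r$ agree. For $k\ge3$ we have $r\le k$, and Taylor's formula gives the claim.

(b) The hypothesis provides a linear contraction $T$ with $Z(x)-Z(y)=T(\varphi_p(x)-\varphi_p(y))$ for all $x,y$. At a branching point of odd degree, (A) must hold. So $T\partial_e^j\varphi_p(v)=0$ for all $(v,e,j)\in\mathcal I_r$. Hence $T=TP_r$ and $d_Z\le d_{p,r}$.

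(c) At a vertex of odd degree, (A) forces $\partial_eZ(v)=0$, as $k\ge2$. Conversely, suppose that all degrees are even, and choose at each vertex signs $\epsilon_e$ with zero sum. Let $p=k+1$ and $Z=P\varphi_p$, where $P$ projects onto the orthogonal complement of the vectors
\[
\epsilon_e\partial_e^j\varphi_p(v)-\epsilon_{e'}\partial_{e'}^j\varphi_p(v),\qquad v\in V,\quad e,e'\in E_v,\quad j\le k-1\text{ odd}.
\]
Then $Z\in C^k(G)$ and (B) holds with $j_0=1$, so $Z$ is admissible. As in Proposition \ref{prop:basic}(a), the functions $c+\ip{a,Z}$ include the edge-wise smooth functions that are constant near each vertex. They also include the cut-off polynomials with $\pi_e(x)=\epsilon_ex$. So $Z$ is injective and its derivative vanishes nowhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:holder}]
Write $\varphi=\varphi_{p,r}$. Let $\alpha=n+\gamma<\min\{p-1/2,\nu\}$, with $n\in\N$ and $0<\gamma<1$. By \eqref{eq:eig}, $\varphi$ is of class $C^\alpha$ on each closed edge, and it is Lipschitz because $p>3/2$. The $n$th derivative of $\Phi(\tau\varphi)$ is a sum of terms
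\[
\tau^jD^j\Phi(\tau\varphi)\big[\varphi^{(i_1)},\dots,\varphi^{(i_j)}\big],\qquad j\le n,\quad i_1+\dots+i_j=n .
\]
The factor $D^j\Phi(\tau\varphi)$ is bounded and has Lipschitz constant $\lesssim\tau$, so its $\gamma$-H\"older constant is $\lesssim\tau^\gamma$. Hence $\norm{\Phi(\tau\varphi)}_{C^\alpha}\lesssim(1+\tau)^\alpha$. Since $\int(1+t)^\alpha\dd\mu<\infty$, the map $\Theta$ is of class $C^\alpha$, and so is $Y$.

Conversely, let $Y$ be of class $C^\alpha$ on an edge, with $\alpha>0$. For $N>\alpha$ we have $\norm{\Delta_h^NY(y)}=O(h^\alpha)$ at interior points, and Lemma \ref{lem:geom}(c) gives $\alpha\le\nu$. Moreover, every element of $\cH_Y$ is of class $C^\alpha$ on the edge. This applies to $q>0$ and to $qg$ for $g\in\cF_{p,r}$, hence to $g$. For every non-integer $a>p-1/2$, the space $\cF_{p,r}$ contains a function equal to $|x-y|^a$ near $y$. Therefore $\alpha\le p-1/2$.
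\end{proof}

\end{document}
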